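# The Computational Cost of Calibrating Networks for Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to adapt a $K$-class network to label shift is to calibrate it on source data and then estimate the class probability ratio by class probability matching (CPM) or, equivalently, by EM. The second step is cheap, but its guarantees presuppose that the first has succeeded. We determine what the first step costs. Suppose that the class weights change by a relative amount of at most $a\le1/3$, that CPM must have error at most $\varepsilon\ge 1/K$, and that calibration may raise the source cross-entropy by $\Delta$. We give an algorithm with running time $K^{O(1+\ell)}$, where

$$\ell=\frac{\log(1/\varepsilon)}{\Delta+\log(1/a)},$$

and we prove unconditionally that every statistical query algorithm has cost at least $K^{\ell/48-2}$, whatever network it outputs. For unrestricted algorithms and $\Delta=\varepsilon$, polynomial time would solve learning parity with noise in dimension $n$ in time $2^{O(\sqrt n)}$. For severe shifts, the problem is at least as hard as learning DNF formulas. The lower bounds hold on well-conditioned instances, for which confusion matrix methods work in polynomial time.

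## 1 Introduction

Under label shift, a source distribution $P$ and a target distribution $Q$ share their class-conditional laws and differ in their class probabilities. The task is to estimate the ratio $w^*_y=q(y)/p(y)$ from unlabeled target data and to reweight a source network accordingly.

One family of methods compares target predictions with stored source statistics, such as a confusion matrix (Lipton et al., 2018; Tian et al., 2023). A second family keeps only a calibrated network and the source class probabilities. It includes EM (Saerens et al., 2002), which is highly effective after bias-corrected temperature scaling, or BCTS (Alexandari et al., 2020). It also includes the CPMCN method of Wen et al. (2024). They show that, given the true source posterior, matching $K$ class probabilities is equivalent to matching the whole feature distribution. They conclude that CPM offers the guarantees of feature matching at a much lower cost.

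This conclusion leaves out the cost of obtaining the network. The error bound of Wen et al. (2024) contains the approximation error of the network class relative to the true posterior. Garg et al. (2020) and Lecestre (2025) show that canonical calibration suffices, but attaining it by binning takes exponentially many bins in $K$ (Podkopaev & Ramdas, 2021). Calibrating only the predicted label is efficient (Garg et al., 2020), but it discards the network's confidence scores. This raises a basic question: can an efficient calibration method make CPM accurate under every mild shift while preserving the quality of the network?

The closest complexity results concern calibration without any shift. Gopalan et al. (2022) enforce calibration against low-degree polynomials, building on Hébert-Johnson et al. (2018). Gopalan et al. (2024) reach smooth tests by polynomial approximation, and use random XOR formulas to show that *auditing a given predictor* against such tests is hard. We borrow both techniques. Our lower bound has to do more: it must use only the particular tests that CPM depends on, and it must apply to *any predictor that the algorithm chooses to output*, even one far from the original network.

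Our contributions are as follows.

*(i)* We show that one consequence of the CPM equations, namely that the estimated feature probability ratio has mean one, is sensitive to hidden parities. By a positivity argument, this holds for every predictor with small cross-entropy.

*(ii)* We determine the trade-off between computation, weight error, shift size and cross-entropy for statistical query algorithms, up to constants in the exponent. The upper bound is an explicit algorithm.

*(iii)* For unrestricted algorithms with a small cross-entropy budget, we give reductions from learning parity with noise and from learning DNF formulas.

## 2 Preliminaries

### 2.1 Label Shift and Class Probability Matching

A *predictor* $g$ maps an input to a probability vector on $[K]$. It may use internal randomness, which is included in all expectations. Its cross-entropy is $\mathcal R_P(g):=-\mathbb E_P\log g_Y(X)$. We write $p_y:=P(Y=y)>0$ and $\|z\|_P:=\sum_y p_y|z_y|$.

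A label shift has *size at most* $a\in(0,1)$ if $w^*=v/(p\cdot v)$ for some $v\in[1-a,1+a]^K$. Put $\kappa:=(1+a)/(1-a)$. Then any two weights are within a factor $\kappa$ of each other, and $w^*_y\ge1/\kappa$. Target expectations satisfy $\mathbb E_Q[\,\cdot\,]=\mathbb E_P[w^*_Y\,\cdot\,]$.

CPM looks for $w$ such that

$$\mathbb E_Q\Big[\frac{g_y(X)}{w\cdot g(X)}\Big]=p_y,\qquad y\in[K].\tag{1}$$

These are the stationarity equations of the concave likelihood

$$L(w):=\mathbb E_Q\log(w\cdot g)-p\cdot w,$$

which EM maximizes. Since (1) need not be solvable, we call any maximizer $\widehat w$ of $L$ over $\mathbb R_+^K$ a *CPM solution*. Every positive solution of (1) is a CPM solution, and every CPM solution satisfies

$$\mathbb E_Q\big[g_y/(\widehat w\cdot g)\big]\le p_y,\quad\text{with equality if }\widehat w_y>0.\tag{2}$$

The *weight error* $\|\widehat w-w^*\|_P$ is the $\ell_1$ error of the estimated target class probabilities. We use exact target expectations, so all of this error is due to the predictor. If there are several CPM solutions, our lower bounds apply to the best one and our upper bounds to all of them.

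**Remark 2.1.** *The weight error also affects prediction. The adapted predictor, proportional to $\widehat w_yg_y$, has target cross-entropy at least $\frac12\|\widehat w-w^*\|_P^2$ above that of the best reweighting of the same $g$.*

### 2.2 Calibrators

**Assumption 2.2 (Regularity).** The source $P$ and the given network $f$ satisfy $\min_yp_y\ge p_0$, $\mathcal R_P(f)\le\log K$, and

$$\|\mathbb E_P[z_Yf(X)]\|_1\ge\sigma\|z\|_P\qquad\text{for all }z\in\mathbb R^K.$$

Unless stated otherwise, $p_0=1/(2K)$ and $\sigma=1/3$.

The last condition says that the soft confusion matrix of $f$ is well conditioned. It implies the linear independence assumed by Wen et al. (2024). No calibration of $f$ is assumed.

**Definition 2.3 (Calibrator).** An $(a,\varepsilon,\Delta)$-*calibrator* has access to $f$ and to source data, and outputs a predictor $g$. For every regular pair $(P,f)$ and every shift of size at most $a$, it must achieve, with probability at least $1-\varepsilon$,

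$$\mathcal R_P(g)\le\mathcal R_P(f)+\Delta\qquad\text{and}\qquad\|\widehat w-w^*\|_P\le\varepsilon .$$

Its running time includes one evaluation of $g$.

As in CPMCN, the calibrator does not see the target. The form of $g$ is unrestricted, so the calibrator may train an entirely new network.

A *statistical query* (SQ) calibrator (Kearns, 1998) may draw unlabeled source inputs freely. It accesses labels through at most $T\ge1$ adaptive queries $\phi:\mathcal X\times[K]\to[-1,1]$. Each is answered by an arbitrary number within $\tau\le1$ of $\mathbb E_P\phi$. Its *cost* is $T/\tau^2$, and all other computation is free. This model covers histogram binning. It also covers fitting BCTS, matrix scaling or a whole network from approximate averages of bounded gradients.

## 3 A Framework for the Cost of Calibration

**A necessary condition and a sufficient condition.** Wen et al. (2024) derive CPM from the identity $p(x)/q(x)=1/\sum_yw^*_yp(y|x)$. A feature probability ratio has mean one under $Q$. We measure the failure of this property for $g$ by

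$$Z_P(g,v):=\mathbb E_Q\Big[\frac1{w^*\cdot g}\Big]-1=\mathbb E_P\Big[\frac{v_Y}{v\cdot g(X)}\Big]-1 .$$

All our lower bounds use only this one number.

**Lemma 3.1.** *Every CPM solution satisfies $|Z_P(g,v)|\le2\kappa\|\widehat w-w^*\|_P$.*

**Lemma 3.2.** *Suppose that $|\mathbb E_Q[g_y/(w^*\cdot g)]-p_y|\le\eta p_y$ for all $y$, and that $\mathbb E_P|z\cdot g|\ge\lambda\|z\|_P$ for all $z$, where $\lambda>0$. If $\eta\le\lambda/(4\kappa)$, then every CPM solution satisfies $\|\widehat w-w^*\|_P\le4\kappa^2\eta/\lambda^2$.*

**A family of source domains.** Fix $d\ge1$ with $D:=d+2\le K$, and let $N:=\lfloor K/D\rfloor$. Name $DN$ of the classes $(i,j)$, with $i\in\{+,-,1,\dots,d\}$ and $j\in[N]$. Call the remaining classes *spare*. There are two kinds of input.

- A *clean* input names its label $y$, and $f$ puts all its mass on $y$. This input has probability $1/K$ if $y$ is spare and $3/(4K)$ otherwise.
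- With the remaining probability $\theta:=DN/(4K)\ge1/8$, the input is *ambiguous*. It is a uniform tuple $x=(j_+,j_-,j_1,\dots,j_d)\in[N]^D$, and $f(x)$ is uniform on the $D$ candidates $(i,j_i)$.

Under $P_0$, the label of an ambiguous input is drawn from $f(x)$, so $f$ is the true posterior. For $u\in\{\pm1\}^{d\times N}$, put $\chi_x(u):=\prod_{i=1}^du_{ij_i}$. The source $P_u$ differs from $P_0$ only in that

$$P_u\big(Y=(\pm,j_\pm)\mid x\big)=\frac{1\pm\chi_x(u)/2}{D}.$$

All these sources are regular and have the same input distribution. The shift $v^u$ gives weight $1\pm a$ to the classes $(\pm,j)$, weight $1-au_{ij}$ to the classes $(i,j)$ with $i\in[d]$, and weight $1$ to the spare classes.

**Theorem 3.3 (Every Good Predictor Is Sensitive to the Parity).** *Let $a\le1/3$, let $g$ be any fixed predictor, and let $u$ be uniform. Then*

$$\Gamma(g):=\mathbb E_u\big[Z_{P_u}(g,v^u)-Z_{P_0}(g,v^u)\big]\ge0 .$$

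*If $\mathcal R_{P_0}(g)\le\mathcal R_{P_0}(f)+\Delta$, then $\Gamma(g)\ge a^{10d}e^{-24d\Delta}$.*

The reason is that every Fourier coefficient of $u\mapsto1/(v^u\cdot g)$ is nonnegative, so no choice of $g$ produces cancellation. The coefficient of $\chi_x$ can be made small only by giving some candidate a small probability, and cross-entropy penalizes that.

## 4 Calibration Algorithm

The algorithm has two stages. The first makes the network calibrated against polynomials. The second spends the budget $\Delta$ to lower the degree that is needed.

**Polynomial calibration.** For a test $t:\mathcal X\times[K]\to[0,1]$, define

$$c_g(t):=\mathbb E_P\Big[t(X,Y)-\sum_yg_y(X)\,t(X,y)\Big].$$

We use the tests $\mathbf 1\{y=k\}h(x)$, where $h$ is either a coordinate of $f$ or a monomial of degree at most $m$ in the current $g$, including the constant $1$. The resulting loop is the boosting procedure of Gopalan et al. (2022), run with cross-entropy as its potential.

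**Averaging with decoys.** We average the prediction at $x$ with the predictions at $M-1$ random source inputs. This costs at most $\log M$ in cross-entropy. It shrinks the influence of $x$ on the denominator in (1), while exchangeability keeps the matching equations balanced.

The parameters are

$$M:=\lfloor e^\Delta\rfloor,\qquad \rho:=\frac{a}{1+(M-1)(1-a)},\qquad \zeta:=\frac{\varepsilon\sigma^2}{1600\kappa^3M^3},$$

$$m:=\Big\lceil\frac{\log(1/\zeta)}{\log(1/\rho)}\Big\rceil,\qquad \gamma:=\frac{\zeta p_0}{K^{m+1}} .$$

---

**Algorithm 1** Polynomial Calibration with Decoys

**Input:** A network $f$ and source data.

1. Set $g\leftarrow f$.
2. Estimate $c_g(t)$ to within $\gamma/2$ for every test $t$.
3. If an estimate exceeds $\gamma$ in absolute value, multiply $g_y(x)$ by $e^{\pm\gamma t(x,y)}$, using the sign of that estimate. Renormalize and return to Step 2.
4. Store a pool of $\lceil\gamma^{-2}\log(4K^{m+1}/\varepsilon)\rceil$ fresh unlabeled source inputs.

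**Output:** $G(x):=\big(g(x)+g(X_2)+\dots+g(X_M)\big)/M$, where $X_2,\dots,X_M$ are drawn independently from the pool.

---

**Comparison with BCTS.** At its population optimum, BCTS enforces $K$ marginal conditions and one temperature condition. Algorithm 1 enforces $K^{O(m)}$ conditions. For $\Delta=0$, it uses no decoys, and its output is a deterministic predictor whose cross-entropy is at most that of $f$.

## 5 Theoretical Results

Throughout, $0<\varepsilon<1$ and $0\le\Delta\le\log K$. We write $\Lambda:=\Delta+\log(1/a)$ and $\ell:=\log(1/\varepsilon)/\Lambda$. Running times in upper bounds count real arithmetic operations, exponentials and evaluations of $f$.

**Theorem 5.1 (Upper Bound).** *Let Assumption 2.2 hold with any $p_0,\sigma>0$. Algorithm 1 is an SQ $(a,\varepsilon,\Delta)$-calibrator, and its guarantee holds simultaneously for all shifts of size at most $a$. Its cost, and its running time when queries are answered from samples, are $(K^m\kappa/(\varepsilon\sigma p_0))^{O(1)}$. Moreover,*

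- *if $a\le1/3$, then $m=O\big(1+\log(1/(\varepsilon\sigma))/\Lambda\big)$;*
- *if $\Delta=0$ and $a<1$ is arbitrary, then $m=O\big(\kappa\log(2\kappa/(\varepsilon\sigma))\big)$.*

**Theorem 5.2 (Lower Bound).** *Let $a\le1/3$ and $\varepsilon\ge1/K$. Every SQ $(a,\varepsilon,\Delta)$-calibrator has cost at least $K^{\ell/48-2}$.*

Together, these theorems determine the exponent.

**Corollary 5.3 (Cost of Calibration).** *Let $a\le1/3$, $\varepsilon\ge1/K$ and $\ell\ge100$. The optimal cost of an SQ $(a,\varepsilon,\Delta)$-calibrator is $K^{\Theta(\ell)}$, with absolute constants in the exponent.*

**An error floor at polynomial cost.** Fix $a\le 1/3$, and consider SQ calibrators of cost $K^C$. For any constant $\Delta$, the error they can guarantee for large $K$ is at least $(ae^{-\Delta})^{48(C+2)}$, which does not vanish as $K$ grows. To guarantee error $K^{-c}$, they need $\Delta=\Omega(\log K)$. That is a constant fraction of the cross-entropy of uniform guessing.

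The next two theorems apply to all algorithms, including those that memorize labeled examples. In *learning parity with noise* (LPN), one receives pairs $(j,\xi)$ with $j$ uniform on $\mathbb F_2^n$. The task is to decide whether the signs $\xi$ are uniform, or equal $(-1)^{\langle\alpha,j\rangle}$ for a uniform secret $\alpha$, each flipped independently with probability $1/4$. The algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$. Hardness $2^{\omega(\sqrt n)}$ is an established cryptographic assumption (Yu & Zhang, 2016).

**Theorem 5.4 (Hardness for Mild Shifts).** *Fix $a\le1/3$, and suppose that an $(a,\varepsilon,\varepsilon)$-calibrator runs in time $\mathrm{Time}(K,\varepsilon)$. Let $d,b$ be positive integers with $2^b\ge10d$, and put $K=(d+2)2^b$ and $\varepsilon=a^{20d}/512$. Then LPN in dimension $db$ can be decided with error probability at most $1/5$ in time $\mathrm{Time}(K,\varepsilon)\cdot\mathrm{poly}(K,1/\varepsilon)$.*

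*In particular, a $\mathrm{poly}(K,1/\varepsilon)$-time calibrator would solve LPN in time $2^{O(\sqrt n)}$.*

The exponent in Theorem 5.1 grows with $\kappa$. This matters because the experiments of Wen et al. (2024) include shifts that remove classes altogether.

**Theorem 5.5 (Hardness for Severe Shifts).** *Suppose that $(a,\varepsilon,\varepsilon)$-calibration is possible in time polynomial, or quasi-polynomial, in $K$, $\kappa$ and $1/\varepsilon$. Then DNF formulas are PAC learnable under arbitrary distributions in polynomial, respectively quasi-polynomial, time.*

The fastest such learner known to us takes time $2^{\widetilde O(n^{1/3})}$ for polynomially many terms in $n$ variables (Klivans & Servedio, 2004).

**Where the difficulty lies.** The following observation is a routine use of the same boosting loop, in the spirit of Kim et al. (2022). We include it to show that the obstacle is computational.

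**Proposition 5.6.** *With $\Delta=0$, calibration for a given finite list $V$ of shifts takes time $\mathrm{poly}(K,\kappa,1/\varepsilon,|V|)$. Calibration for all shifts of size at most $a$ takes $\mathrm{poly}(K,\kappa,1/\varepsilon)$ samples.*

**Comparison with prediction matching.** Under Assumption 2.2, $w^*$ solves the well-conditioned linear system $\mathbb E_P[w_Yf]=\mathbb E_Qf$. It can therefore be estimated in polynomial time (Lipton et al., 2018). Our lower bounds thus separate the two families of methods in the introduction. They do not contradict the bound of Wen et al. (2024). They show that its bias term cannot in general be removed by efficient calibration on the source.

## 6 Conclusion

The guarantees of CPM require a calibration step whose worst-case SQ cost is $K^{\Theta(\log(1/\varepsilon))}$, for a fixed shift size and cross-entropy budget. For small budgets, polynomial time is impossible for all algorithms under the LPN assumption. The hard shifts are correlated with the source distribution, so the results are consistent with good performance on synthetic shifts. We leave open the exact dependence of the exponent on large $\kappa$, and the complexity of unrestricted algorithms when $\Delta$ is large.

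## A Proofs Related to Sections 2 and 3

*Proof of Eq. (2).* The function $L$ is upper semicontinuous, is finite at the all-ones vector, and tends to $-\infty$ at infinity. Hence a maximizer $\widehat w$ exists, and $\widehat w\cdot g>0$ almost surely. By monotone convergence, the right derivative of $L$ in coordinate $y$ is $\mathbb E_Q[g_y/(\widehat w\cdot g)]-p_y$, so this quantity is nonpositive. Optimality under rescaling gives $p\cdot\widehat w=1$. The derivatives weighted by $\widehat w_y$ therefore sum to zero, which proves the equality case. $\square$

*Proof of Remark 2.1.* By (2), the adapted predictor has target mean $\widehat q_y=\widehat w_yp_y$. Put $\delta:=\|q-\widehat q\|_1=\|\widehat w-w^*\|_P$, and add $\delta\,\mathrm{sign}(q_y-\widehat q_y)$ to its $y$-th logit. By Hoeffding's lemma, the target cross-entropy changes by at most $-\delta^2+\delta^2/2$. $\square$

*Proof of Lemma 3.1.* Since $w^*\cdot g\ge1/\kappa$, Eq. (2) gives

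$$\mathbb E_Q\Big|\frac1{w^*\cdot g}-\frac1{\widehat w\cdot g}\Big|\le\kappa\sum_y|\widehat w_y-w^*_y|\,\mathbb E_Q\frac{g_y}{\widehat w\cdot g}\le\kappa\|\widehat w-w^*\|_P .$$

Summing (2) over $y$ and using $w^*_y\ge1/\kappa$, we also have

$$0\le1-\mathbb E_Q\frac1{\widehat w\cdot g}\le\sum_{y:\,\widehat w_y=0}p_y\le\kappa\|\widehat w-w^*\|_P .$$

Adding the two bounds proves the lemma. $\square$

*Proof of Lemma 3.2.* Put $z:=\widehat w-w^*$ and $r:=(z\cdot g)/(w^*\cdot g)>-1$. The function $\psi(t):=t^2/(2+2t)$ is convex and increasing on $[0,\infty)$, and $r-\log(1+r)\ge\psi(|r|)$. By Jensen's inequality,

$$0\le L(\widehat w)-L(w^*)=\mathbb E_Q[\log(1+r)-r]+(\mathbb E_Qr-p\cdot z)\le-\psi(\mathbb E_Q|r|)+\eta\|z\|_P .$$

Since $w^*_Y/(w^*\cdot g)\ge1/\kappa$, we have $\mathbb E_Q|r|\ge t:=\lambda\|z\|_P/\kappa$. It follows that $t/(1+t)\le2\eta\kappa/\lambda\le1/2$. Hence $t\le4\eta\kappa/\lambda$, which is the claim. $\square$

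*Regularity of the sources in Section 3.* Let $c_y$ and $c'_y$ be the probabilities that the label is $y$ and the input is clean or ambiguous, respectively. Then $c_y\ge3/(4K)$ and $c'_y\le3/(8K)\le c_y/2$. The triangle inequality gives

$$\|\mathbb E_P[z_Yf]\|_1\ge\sum_y(c_y-c'_y)|z_y|\ge\tfrac13\|z\|_P.\tag{3}$$

Also $p_y\ge 3/(4K)$ and $\mathcal R_P(f)=\theta\log D\le\log K$. $\square$

*Proof of Theorem 3.3.* Let $\mathbb E_x$ average over ambiguous inputs and the internal randomness of $g$. By the definitions of $P_u$ and $v^u$,

$$Z_{P_u}(g,v^u)-Z_{P_0}(g,v^u)=\frac{\theta a}{D}\,\mathbb E_x\frac{\chi_x(u)}{v^u\cdot g(x)}.\tag{4}$$

Fix $x$ and the value $g=g(x)$. Write $v^u\cdot g=\beta-a\langle u,g\rangle$, where $\langle u,g\rangle:=\sum_{i\in[d],\,j}u_{ij}g_{(i,j)}$ and $\beta\in[2/3,4/3]$ does not depend on $u$. Since $|a\langle u,g\rangle|\le1/3$, the series

$$\frac1{v^u\cdot g}=\sum_{k\ge0}\frac{a^k\langle u,g\rangle^k}{\beta^{k+1}}$$

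converges uniformly. Each power $\langle u,g\rangle^k$ is a polynomial in $u$ with nonnegative coefficients, and each monomial in $u$ has mean $0$ or $1$. Thus $\mathbb E_u[\chi_x(u)\langle u,g\rangle^k]\ge0$ for every $k$. For $k=d$, this mean equals $d!\prod_{i=1}^dg_{(i,j_i)}$. Keeping only that term gives

$$\Gamma(g)\ge\frac{\theta a}{D}\,d!\,a^d\Big(\frac34\Big)^{d+1}\mathbb E_x\prod_{i=1}^dg_{(i,j_i)}(x)\ge0.\tag{5}$$

Now assume the cross-entropy bound. Since $f$ is the posterior under $P_0$, it implies $\mathbb E_x\mathrm{KL}(f\|g)\le\Delta/\theta\le8\Delta$. Every summand of

$$\mathrm{KL}(f\|g)=\sum_y\big(f_y\log(f_y/g_y)-f_y+g_y\big)$$

is nonnegative. Keeping the $d$ summands indexed by $(i,j_i)$, $i\in[d]$, yields

$$\sum_{i=1}^d\log\big(Dg_{(i,j_i)}\big)\ge-d-D\,\mathrm{KL}(f\|g).$$

By Jensen's inequality, the expectation in (5) is at least $D^{-d}e^{-d-8D\Delta}$. Since $d!/D^d\ge e^{-d}(d/D)^d\ge e^{-d-2}$, we obtain

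$$\Gamma(g)\ge\frac{3}{32e^2}\cdot\frac aD\Big(\frac{3a}{4e^2}\Big)^de^{-8D\Delta}.$$

Finally, $a\le1/3$ gives $3/(32e^2)\ge a^4$, $1/D\ge a^d$ and $3/(4e^2)\ge a^3$. Together with $D\le3d$, this shows $\Gamma(g)\ge a^{5d+5}e^{-24d\Delta}\ge a^{10d}e^{-24d\Delta}$. $\square$

## B Proofs Related to Section 5

### B.1 Proof of Theorem 5.1

*Step 1: Termination and cross-entropy.* An update uses a test with $|c_g(t)|\ge\gamma/2$, and uses the correct sign. By Hoeffding's lemma, it changes the cross-entropy by at most $-\gamma|c_g(t)|+\gamma^2/8\le-3\gamma^2/8$. There are therefore at most $3\gamma^{-2}\log K$ updates. At termination, $|c_g(t)|\le2\gamma$ for every test. Since $G\ge g/M$ coordinatewise,

$$\mathcal R_P(G)\le\mathcal R_P(g)+\log M\le\mathcal R_P(f)+\Delta .$$

There are at most $K^{m+1}$ monomials of degree at most $m$. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, the pool average of each monomial in $g$ is within $\gamma$ of its source mean. We work on this event, which does not depend on the shift. Since $3\gamma\le p_0$, both the source mean and the pool mean of $g_k$ are at most $2p_k$.

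*Step 2: Polynomial approximation.* Fix $v\in[1-a,1+a]^K$ and a class $k$. Let $h$ be one of the $M$ probability vectors averaged in $G$, and let $S$ be the sum of the others. Put $B:=1+v\cdot S$ and $r:=(v-\mathbf 1)\cdot h$. Then $B\ge\max(1,M/\kappa)$ and $|r|/B\le\rho$. The finite geometric series gives

$$H:=\frac{G_k}{v\cdot G}=\frac{h_k+S_k}{B+r}=\frac{h_k+S_k}{B}\sum_{i<m}\Big(-\frac rB\Big)^i+\Big(-\frac rB\Big)^mH.\tag{6}$$

For fixed $S$, the first term is a polynomial in $h$ of degree at most $m$. The absolute values of its coefficients sum to at most $\kappa K^m$. The second term is at most $\kappa\rho^mG_k$ in absolute value.

*Step 3: The matching equations.* We compare $\mathbb E_Q[G_k/(w^*\cdot G)]=\mathbb E_P[v_YH]$ with $p_k$. Throughout this step, the mean of $G_k$ is at most $2p_k$.

First replace $v_Y$ by $v\cdot g(X)$. Condition on the decoys and apply (6) with $h=g(X)$. The termination condition controls the polynomial part, so the expectation changes by at most $4\kappa(K^{m+1}\gamma+\rho^mp_k)$.

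Next replace the pool decoys, one at a time, by independent source inputs. Apply (6) with $h$ equal to the prediction being replaced. The factor $v\cdot g(X)\le2$ is independent of $h$, and the moments of $h$ change by at most $\gamma$. Each replacement therefore changes the expectation by at most $2\kappa K^m\gamma+8\kappa\rho^mp_k$.

Now all $M$ inputs are exchangeable, so

$$\mathbb E\big[(v\cdot g(X))H\big]=\mathbb E\big[(v\cdot G)H\big]=\mathbb EG_k=\mathbb E_Pg_k ,$$

which is within $2\gamma$ of $p_k$. Adding the errors gives

$$\Big|\mathbb E_Q\frac{G_k}{w^*\cdot G}-p_k\Big|\le8\kappa M(K^{m+1}\gamma+\rho^mp_k)\le16\kappa M\zeta\,p_k .$$

*Step 4: Conditioning.* Fix $z\in\mathbb R^K$, and put $U:=z\cdot g(X)$ and $\mu:=\mathbb E_PU$. We have $\|z\|_\infty\le\|z\|_P/p_0$, so the tests involving $f$ give

$$\mathbb E_P|U|\ge\|\mathbb E_P[Uf]\|_1\ge\sigma\|z\|_P-2\gamma K^2\|z\|_\infty\ge(\sigma-2\zeta)\|z\|_P .$$

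Let $A:=\mathbb E_P|U+(M-1)\mu|$. Then $A\ge M|\mu|$ and $A\ge\mathbb E_P|U|-M|\mu|$, so $A\ge\mathbb E_P|U|/2$. The pool mean of $z\cdot g$ is within $\zeta\|z\|_P$ of $\mu$. Jensen's inequality over the decoys now gives

$$\mathbb E_P|z\cdot G|\ge A/M-\zeta\|z\|_P\ge\frac{\sigma}{5M}\|z\|_P .$$

Lemma 3.2 applies with $\eta=16\kappa M\zeta$ and $\lambda=\sigma/(5M)$. It bounds the weight error by $1600\kappa^3M^3\zeta/\sigma^2=\varepsilon$.

*Step 5: Cost.* The numbers of tests, rounds and pool inputs are polynomial in $K^m/\gamma$, and $M\le K$. Polynomially many fresh samples answer all queries correctly with probability at least $1-\varepsilon/2$. To evaluate $g$, we replay its updates.

If $a\le1/3$, then $\Lambda>1$ and

$$\rho\le a/\sqrt M\le\sqrt2\,ae^{-\Delta/2}\le e^{-\Lambda/2}.$$

Since $\log M\le\Lambda$, this gives the first bound on $m$. If $\Delta=0$, then $\rho=a\le e^{-1/\kappa}$, which gives the second. $\square$

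### B.2 Proof of Theorem 5.2

Put $d:=\lfloor\log(1/(22\varepsilon))/(24\Lambda)\rfloor$, so that $d\ge\ell/24-2$. If $d<1$, the claimed bound is below one and there is nothing to prove. Otherwise $1\le d\le(\log K)/24$, and the family of Section 3 has $N\ge\sqrt K$.

*Indistinguishability.* We use the orthogonality argument of Blum et al. (1994). For any query $\phi$,

$$\mathbb E_{P_u}\phi-\mathbb E_{P_0}\phi=N^{-d}\sum_{j_1,\dots,j_d}\widetilde\phi(j_1,\dots,j_d)\prod_{i=1}^du_{ij_i}$$

for a function $\widetilde\phi$ that is bounded by $1$ and does not depend on $u$. The products are orthonormal under uniform $u$. The difference therefore has second moment at most $N^{-d}$, and exceeds $\tau$ in absolute value with probability at most $N^{-d}/\tau^2$.

Let $g^0$ be the calibrator's output on $P_0$ with exact answers. Let $g^u$ be its output on $P_u$ when the oracle returns $\mathbb E_{P_0}\phi$ whenever that answer is valid, and $\mathbb E_{P_u}\phi$ otherwise. Give both runs the same random bits and unlabeled inputs. This is possible because the input distributions agree. The run on $P_0$ is independent of $u$, so a union bound over its queries gives

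$$\Pr(g^u\ne g^0)\le TN^{-d}/\tau^2 .$$

*Accuracy on both sources.* Since $\kappa\le2$, we always have $|Z|\le1$. Definition 2.3 and Lemma 3.1 show that $\mathbb E|Z_{P_0}(g^0,v^u)|$ and $\mathbb E|Z_{P_u}(g^u,v^u)|$ are each at most $5\varepsilon$. Consequently,

$$\mathbb E\,\Gamma(g^0)\le10\varepsilon+TN^{-d}/\tau^2 .$$

On the other hand, $g^0$ meets the cross-entropy bound with probability at least $1-\varepsilon\ge1/2$. Both parts of Theorem 3.3 then give

$$\mathbb E\,\Gamma(g^0)\ge\tfrac12e^{-24d\Lambda}\ge11\varepsilon .$$

Hence $T/\tau^2\ge\varepsilon N^d\ge K^{d/2-1}\ge K^{\ell/48-2}$. $\square$

### B.3 Proofs of Theorems 5.4 and 5.5

Both reductions use the following lemma. Its test does not need to know the shift.

**Lemma B.1.** *Let $0<\delta\le1$ and $\varepsilon=\delta^2/(32\kappa^4)$. One run of an $(a,\varepsilon,\varepsilon)$-calibrator and $O(1/\varepsilon)$ evaluations of its output distinguish the following two cases for a regular pair $(P,f)$, with error probability at most $1/10$:*

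1. *$f$ is the true posterior of $P$;*
2. *$|Z_P(f,v)|\ge\delta$ for some shift $v$ of size at most $a$.*

*Proof.* Put $J:=\mathbb E_P\|g-f\|_1$, and suppose that the calibrator succeeds. In the first case, $\mathbb E_P\mathrm{KL}(f\|g)\le\varepsilon$, so Pinsker's inequality gives $J\le\sqrt{2\varepsilon}=\delta/(4\kappa^2)$.

In the second case, Lemma 3.1 gives $|Z_P(g,v)|\le2\kappa\varepsilon\le\delta/2$. Moreover,

$$\Big|\frac{v_y}{v\cdot g}-\frac{v_y}{v\cdot f}\Big|\le\kappa^2\|g-f\|_1 ,$$

so $J\ge\delta/(2\kappa^2)$. We separate these ranges by estimating $J$ on $O(1/\varepsilon)$ fresh inputs, with failure probability at most $1/20$. The calibrator fails with probability at most $1/32$. $\square$

*Proof of Theorem 5.4.* We use the standard device of splitting a dense parity into blocks; see Bangachev et al. (2025) for much stronger reductions of this type. Take $N=2^b$ in Section 3, and identify $[N]$ with $\mathbb F_2^b$.

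Clean examples can be generated directly. To generate an ambiguous example, take an LPN pair $(j,\xi)$, split $j$ into blocks $j_1,\dots,j_d$, and draw $j_+,j_-$ uniformly. With probability $2/D$, use the label $(\xi,j_\xi)$. Otherwise use $(i,j_i)$ for a uniform $i\in[d]$.

Uniform signs produce $P_0$. A secret $\alpha=(\alpha_1,\dots,\alpha_d)$ produces $P_u$ with $u_{ij}=(-1)^{\langle\alpha_i,j\rangle}$. With probability at least $1-d2^{-b}\ge9/10$, every block $\alpha_i$ is nonzero. In that case, $(u_{ij_i})_{i\in[d]}$ is uniform on $\{\pm1\}^d$ for a random ambiguous input.

For $g=f$, the integrand in (4) depends only on these $d$ signs, and $Z_{P_0}(f,v^u)=0$. Theorem 3.3 with $\Delta=0$ therefore gives

$$Z_{P_u}(f,v^u)=\Gamma(f)\ge a^{10d}.$$

Apply Lemma B.1 with $\delta=a^{10d}$. The value $\varepsilon=\delta^2/512$ is small enough because $\kappa\le2$. The total error probability is at most $1/5$. For the final claim, take $d=b=\lceil\sqrt n\rceil$, padding the inputs and the secret with uniform bits. $\square$

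*Proof of Theorem 5.5.* We use the following result (Vadhan, 2017; see also Kothari & Livni, 2018), which is proved by a hybrid argument and boosting. Suppose that a time-$t$ test distinguishes, under every input distribution, examples labeled by a member of a concept class from examples with uniform labels. Then the class is PAC learnable in time polynomial in $t$ and the usual parameters.

Consider examples $(x,\xi)$ with $n$ Boolean variables and $\xi\in\{\pm1\}$. Identify $x$ with the set of the $n$ literals that it falsifies. Our classes are the $2n$ literals and the two signs, so $K=2n+2$. Put $D:=n+2$.

With probability $8/9$, generate a clean input with a uniform label. Otherwise take an example $(x,\xi)$, and let $f(x)$ be uniform on $x\cup\{+,-\}$. Its class label is $\xi$ with probability $2/D$, and is otherwise uniform on $x$. In the notation of (3), $c_y=8/(9K)$ and $c'_y\le2/(9D)\le c_y/2$. Also $\mathcal R_P(f)=(\log D)/9$, so the source is regular. If $\xi$ is uniform, then $f$ is its true posterior.

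Suppose instead that $\xi$ is computed by a DNF with $s$ terms. Then some set $A$ of literals satisfies

$$\big|\mathbb E[\xi\,\mathbf 1\{x\cap A=\emptyset\}]\big|\ge\frac1{3s}.$$

Indeed, if $\Pr(\xi=1)\ge1/3$, take the term that is satisfied most often. Otherwise take $A=\emptyset$.

Set $\kappa:=6s(n+3)$. Up to scaling, let $v$ equal $\kappa$ on $A$, $2$ on the class $+$, and $1$ elsewhere. Then

$$Z_P(f,v)=\frac19\,\mathbb E\Big[\frac{\xi}{n+3+(\kappa-1)|x\cap A|}\Big].$$

Inputs disjoint from $A$ contribute at least $1/(3s(n+3))=2/\kappa$ to the expectation in absolute value. All other inputs contribute at most $1/\kappa$. Thus $|Z_P(f,v)|\ge1/(9\kappa)$. Lemma B.1 supplies the required test, with $K$, $\kappa$ and $1/\varepsilon$ polynomial in $n$ and $s$. $\square$

### B.4 Proof of Proposition 5.6

Run Steps 1–3 of Algorithm 1 with $\gamma:=\varepsilon\sigma^2p_0/(112\kappa^3K^2)$ and the tests

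$$\mathbf 1\{y=k\},\qquad \mathbf 1\{y=k\}f_l(x),\qquad \frac{v_yg_k(x)}{\kappa\,(v\cdot g(x))}\quad(v\in V).$$

As in Appendix B.1, the loop stops after polynomially many rounds without increasing the cross-entropy. The first display in Step 4 of that proof gives $\mathbb E_P|z\cdot g|\ge\sigma\|z\|_P/2$. For each $v\in V$, the termination condition gives

$$\big|\mathbb E_Q[g_k/(w^*\cdot g)]-p_k\big|\le4\kappa\gamma .$$

If $V$ is a grid of mesh $\gamma/\kappa^2$ in $[1-a,1+a]^K$, the same bound holds for every shift with $7\kappa\gamma$ in place of $4\kappa\gamma$. This is because $v\mapsto v_yg_k/(v\cdot g)$ is $2\kappa^2$-Lipschitz in the supremum norm. In both cases, Lemma 3.2 bounds the weight error by $\varepsilon$.

Each round needs $O(\gamma^{-2}\log(K|V|/(\gamma\varepsilon)))$ fresh samples. For the grid, $\log|V|=O(K\log(\kappa/\gamma))$, so the total number of samples is polynomial. $\square$
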